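# On the Sample Complexity of Multiclass Classification with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples are needed to match the best member of a model when a prediction can be withheld at cost $c<1/2$. We assume nothing about the distribution or the number of classes. First, we show that the leading term of the optimal sample complexity is $cd/\varepsilon^2$, up to universal constants, where $d$ is a new quantity that we call the rejection dimension. For a classifier-rejector model, $d$ is the VC dimension of the rejector alone, and the classifier contributes only a term of order $1/\varepsilon$ up to logarithms. Next, we prove that every method that returns a pair from the model pays for the classifier at order $1/\varepsilon^2$ when the classifier is sufficiently richer than the rejector. For linear models with $K$ classes, this wastes a factor of order $K$. Finally, we construct one classifier and one confidence score, trained without knowing $c$, that attain the optimal leading term at every cost.

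## 1 Introduction

A predictor that triages patients or screens payments does not have to decide every case. It can pass a doubtful case to a person, at a price below that of a mistake. Chow [5] modeled this choice by charging $1$ for an error and $c$ for a rejection.

There are two standard ways to learn such a predictor. The *confidence-based* approach learns a classifier and a score, and rejects when the score is low. The *classifier-rejector* approach fits a classifier and a separate rejector together. Cortes et al. [7] introduced the latter because the score of a misspecified classifier can be a poor guide to where it fails.

Ni et al. [22] compared the two approaches in the multiclass case through calibration, that is, consistency with unlimited data and an unrestricted model. They found that natural classifier-rejector losses are not calibrated, whereas smooth confidence-based losses are, and need no retraining when $c$ changes. Mao et al. [20] later found calibrated classifier-rejector losses. Calibration therefore does not decide between the approaches. It also says little about finite samples and misspecified models, which is the setting where a separate rejector is supposed to help.

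This paper makes the comparison in that setting. We prove three results.

1. For every model, the optimal sample complexity has leading term $\Theta(cd/\varepsilon^2)$, where $d$ is its rejection dimension. The constants are universal and there is no logarithmic factor. The remaining term is $\widetilde\Theta(D/\varepsilon)$ for fixed $c$, where $D$ is the Daniely–Shalev-Shwartz (DS) dimension.
2. Returning a classifier-rejector pair from the model can be worse than optimal by an arbitrarily large factor. No choice of surrogate loss or regularizer repairs this.
3. A confidence-based predictor trained once attains the optimal leading term for each $c$, even though it is compared with a different best pair at each $c$.

Ni et al. located the difficulty of calibration in the rejector. Our first result shows that the rejector also accounts for the entire leading term of the statistical difficulty.

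## 2 Preliminaries

We first define the learning problem and its complexity measures, and then discuss earlier results.

### 2.1 Problem setting

Let $\mathcal X$ be an input space and $\mathcal Y$ a set of at least two classes, possibly infinite. A *rule* is a map $h:\mathcal X\to\mathcal Y\cup\{\bot\}$, where $\bot$ denotes rejection. We call $h$ *safe* at $(x,y)$ if $h(x)\in\{y,\bot\}$, and *wrong* otherwise. Its 0-1-$c$ loss and its risk under a distribution $P$ are
$$
\ell_c(h;x,y)=\mathbf 1[h\text{ is wrong}]+c\,\mathbf 1[h(x)=\bot],\qquad R_c(h)=\mathbb E_P\,\ell_c(h;X,Y).
$$
As in [22], we take $0<c<1/2$. We write $\gamma=1-2c$.

A *model* $\mathcal H$ is a nonempty set of rules. A rejector $r:\mathcal X\to\mathbb R$ and a classifier $f:\mathcal X\to\mathcal Y$ define the rule that rejects if $r(x)\le0$ and predicts $f(x)$ otherwise. We write $\mathcal R\times\mathcal F$ for the model formed from all $r\in\mathcal R$ and $f\in\mathcal F$, and $\mathrm{VC}(\mathcal R)$ for the VC dimension of the rejection regions.

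A learner, possibly randomized, maps $n$ i.i.d. examples to a rule $\widehat h$. It is *proper* if always $\widehat h\in\mathcal H$. The minimax excess risk over all learners is
$$
M_n(\mathcal H,c)=\inf_{\widehat h}\sup_P\Big\{\mathbb E R_c(\widehat h)-\inf_{h\in\mathcal H}R_c(h)\Big\}.
$$
The sample complexity $n(\varepsilon)$ is the least $n$ with $M_n(\mathcal H,c)\le\varepsilon$.

Throughout, $C$ denotes a universal constant that may change from line to line. We assume the measurability needed to take expectations, which is automatic for countable $\mathcal X$ and $\mathcal Y$.

### 2.2 Dimensions

**Definition 1 (Rejection dimension).** The rejection dimension $d$ of $\mathcal H$ is the largest $k$ for which there are $(x_1,y_1),\dots,(x_k,y_k)\in\mathcal X\times\mathcal Y$ such that $\mathcal H$ realizes every vector in $\prod_i\{y_i,\bot\}$ on $x_1,\dots,x_k$.

The labels $y_i$ are fixed before the vector is chosen. As a result, $d$ can be much smaller than the VC dimension of the rejection regions. For example, take the finite sets $T\subset\mathbb N$ as classes, and let $h_T$ predict $T$ on $T$ and reject elsewhere. Then $d=1$, although the rejection regions have infinite VC dimension.

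**Definition 2 (DS dimension [9]).** A finite nonempty set of vectors is a *pseudo-cube* if, for each member and each coordinate, another member differs from it in exactly that coordinate. The DS dimension $D=\mathrm{DS}(\mathcal H)$ is the largest $k$ such that the restriction of $\mathcal H$ to some $k$ points contains a pseudo-cube. Here $\bot$ counts as a label.

We also use the Natarajan dimension of $\mathcal F$. It is the largest number of points, each given two distinct labels, on which $\mathcal F$ realizes every selection of these labels.

### 2.3 Related work

#### 2.3.1 Confidence-based approach

Herbei and Wegkamp [15] studied rates for binary rejection. Excess risk bounds for surrogates were given by Yuan and Wegkamp [26] in the binary case, and by Ramaswamy et al. [25] and Ni et al. [22] in the multiclass case. These surrogate bounds compare with the Bayes rule, so they contain an approximation error under misspecification.

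Training once for many losses is known as omniprediction [13]. For binary outcomes, Okoroafor et al. [23] and Gibbs and Tibshirani [12] obtain the rate $\sqrt{\mathrm{VC}/n}$ up to logarithms. From [12] we take the plan of learning one rule per grid value and then combining the rules. Our combining step must also reconcile different class labels, and must not lose a logarithm in the leading term.

#### 2.3.2 Classifier-rejector approach

The generalization bound of Cortes et al. [7] adds the Rademacher complexities of the classifier and the rejector, so both enter at order $n^{-1/2}$. Mao et al. [20] prove consistency bounds for surrogate losses, but do not determine the minimax risk.

The closest result to ours is due to Bousquet and Zhivotovskiy [3]. For a binary model whose members *never reject*, they show that a rejecting learner has excess risk $\widetilde O(\mathrm{VC}/(\gamma n))$. We use their idea of rejecting where two good classifiers disagree. In our problem the competitor may also reject, and the question is which part of its complexity must then be paid for at order $n^{-1/2}$. Jiang [17] determines the minimax risk of binary rejection in the realizable case.

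Without rejection, the DS dimension characterizes multiclass learnability [4]. Cohen et al. [6] and Pabbaraju [24] show that, up to logarithms, it enters the sample complexity at order $1/\varepsilon$, while the Natarajan dimension enters at order $1/\varepsilon^2$. Li et al. [19] refine this in terms of the optimal risk. We use the realizable learner of [24] and the finite approximation step of [6].

## 3 An analysis of the classifier-rejector approach

We begin with the main theorem, which holds for every model.

**Theorem 3 (Minimax excess risk).** *Let $\mathcal H$ have rejection dimension $d$ and DS dimension $D$. For all $c\in(0,1/2)$ and $n\ge2$,*
$$
M_n(\mathcal H,c)\le C\left(\sqrt{\frac{cd}{n}}+\frac{(D+1)\log^2 n}{\gamma n}\right),\tag{1}
$$
$$
M_n(\mathcal H,c)\ge \frac1C\left(\min\Big\{c,\sqrt{\frac{cd}{n}}\Big\}+c\gamma\min\Big\{1,\frac{(D-1)_+}{n}\Big\}\right).\tag{2}
$$
*The learner in (1) is deterministic. For every $\delta\in(0,1)$, with probability at least $1-\delta$ its excess risk is at most*
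$$
C\left(\mathbf 1[d\ge1]\sqrt{\frac{c\,(d+\log(2/\delta))}{n}}+\frac{(D+1)\log^2n+\log(2/\delta)}{\gamma n}\right).\tag{3}
$$

The proof is in Appendices A.1–A.3. For classifier-rejector models it has the following consequence (Appendix A.4).

**Corollary 4 (Only the rejector enters the leading term).** *Let $\mathcal H=\mathcal R\times\mathcal F$ and $B=\mathrm{DS}(\mathcal F)+\mathrm{VC}(\mathcal R)+1$. For $0<\varepsilon<c/8$,*
$$
\frac{c\,\mathrm{VC}(\mathcal R)}{C\varepsilon^2}\le n(\varepsilon)\le C\left(\frac{c\,\mathrm{VC}(\mathcal R)}{\varepsilon^2}+\frac{B}{\gamma\varepsilon}\log^2\frac{B}{\gamma\varepsilon}\right).
$$

To describe the learner, say that rules $g$ and $g'$ *conflict* at $x$ if both predict and their labels differ. Let $\kappa(g,g')$ be the probability of a conflict. We merge two rules in two ways.

- The rule $g\wedge g'$ predicts a label if both rules predict it, and rejects otherwise.
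- The rule $g\vee g'$ predicts a label if at least one rule predicts it and there is no conflict, and rejects otherwise.

These are the operations that define $k$-submodularity [16]. Without a conflict, the two merged values are the two original values. At a conflict, the merged rules lose $2c$ in total, while the original rules lose at least $1$. Hence
$$
R_c(g\wedge g')+R_c(g\vee g')\le R_c(g)+R_c(g')-\gamma\,\kappa(g,g').\tag{4}
$$

The learner splits its sample into equal parts $S_1,S_2,S_3$. From $S_1$ it builds a finite set $\mathcal G$ of rules that stands in for $\mathcal H$ (Lemma 7). With the empirical measure $P_2$ of $S_2$, it computes
$$
\mathrm{pen}(g)=\min_{h\in\mathcal H}P_2\big(g\text{ is safe and }h(X)\ne g(X)\big).
$$
With the empirical risk $\widehat R_c$ on $S_3$, it minimizes
$$
\widehat R_c(g\circ g')+\widehat R_c(g)+\widehat R_c(g')+\tfrac14\mathrm{pen}(g)+\tfrac14\mathrm{pen}(g')\tag{5}
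$$
over $g,g'\in\mathcal G$ and $\circ\in\{\wedge,\vee\}$. It outputs $g\circ g'$.

The intuition is as follows. If good rules often conflict, then by (4) one of their merges improves on them, and this gain pays for the estimation error. If no merge gains much, then the differences between good rules can be detected at examples where one rejects and the other is correct. Such patterns are controlled by $d$. The penalty transfers this control from $\mathcal H$ to $\mathcal G$.

A merged rule generally lies outside the model. The next theorem shows that leaving the model is necessary.

**Theorem 5 (Lower bound for proper learners).** *There is a universal $C_0$ with the following property. Suppose that $\mathcal R$ contains a rejector that never rejects, and that $\mathcal F$ has Natarajan dimension $N\ge C_0(\mathrm{VC}(\mathcal R)+1)$, with $N<\infty$. Then for every proper learner for $\mathcal R\times\mathcal F$ and every $n$, some distribution gives expected excess risk at least*
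$$
\frac1C\min\Big\{c,\sqrt{cN/n}\Big\}.
$$

The proof is in Appendix A.5. As an example, take affine rejectors on $\mathbb R^p$ and classifiers that maximize $K$ affine scores. Then $\mathrm{VC}(\mathcal R)=p+1$, while $N=\Omega(pK)$ and $\mathrm{DS}(\mathcal F)=O(pK\log(pK))$ [8, 9]. For small $\varepsilon$, the optimal sample complexity is $\Theta(cp/\varepsilon^2)$. For large $K$, every method that trains a pair within this model needs $\Omega(cpK/\varepsilon^2)$ examples.

**Remark 1.** The factor $1/\gamma$ in (1) cannot be removed. Take a binary model that never rejects, so that $d=0$, and let $n\ge D\ge2$. Replacing rejection by a fair guess increases the risk by at most $\gamma/2$. The classical lower bound for classification [11, Chapter 14] therefore gives $M_n\ge C^{-1}\sqrt{D/n}-\gamma/2$. At $\gamma=C^{-1}\sqrt{D/n}$, this has order $D/(\gamma n)$. At $c=1/2$, the classifier is back in the leading term.

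## 4 An analysis of the confidence-based approach

A confidence-based predictor is a classifier $f$ together with a score $s:\mathcal X\to[0,1]$. At cost $c$ it uses the rejector $s(x)-(1-c)$, and we denote the resulting rule by $(f,s)_c$.

This form is restrictive. The acceptance regions must be nested in $c$, and the predicted label cannot depend on $c$. The best rules in a misspecified model need have neither property. Nevertheless, the restriction costs only a constant factor in the leading term.

**Theorem 6 (One predictor for every cost).** *For every model $\mathcal H$ and every $n\ge2$, there is a randomized learner that is not given $c$ and outputs a single pair $(\widehat f,\widehat s)$ such that, for every distribution and every $c\in(0,1/2)$,*
$$
\mathbb E R_c\big((\widehat f,\widehat s)_c\big)-\inf_{h\in\mathcal H}R_c(h)\le C\left(\sqrt{\frac{c\,(d+1)}{n}}+\frac{(D+1)\log^2n}{\gamma n}\right).
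$$

For $d\ge1$, this is the bound (1) up to a constant. By (2), its leading term is optimal even among learners that know $c$.

The proof is in Appendix B. We apply Theorem 3 on a grid of about $\sqrt n$ costs. For each input, the resulting rules first vote on a label. They then determine the score by a binary search, with a weighted vote at each node.

A single vote among all grid values would, under the usual analysis, lose a factor $\sqrt{\log n}$. In the binary search, the harm that a node can do to a cost decreases with the distance between that cost and the node's dividing point. These distances grow geometrically along a path of the tree, so the harms are summable.

## 5 Conclusion

We determined the leading term of the sample complexity of classification with rejection for every model. It is governed by the rejection dimension, which for a classifier-rejector model depends only on the rejector. Learners confined to the model can miss this optimum by an unbounded factor, while a confidence-based predictor attains it without retraining.

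Our results are statistical, and the learners are not computationally efficient in general. For fixed $c$, a factor $\log^2 n$ separates the lower-order terms of (1) and (2). Theorem 6 holds in expectation over the sample and the learner's coins, and we do not know whether its leading term holds with high probability for all costs at once.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[3] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

[4] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

[5] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

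[6] A. Cohen et al. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.

[7] C. Cortes, G. DeSalvo, M. Mohri. Learning with rejection. *ALT*, 2016.

[8] A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NeurIPS*, 2012.

[9] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[10] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.

[11] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

[13] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.

[14] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

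[15] R. Herbei, M. Wegkamp. Classification with reject option. *Canadian J. Statistics*, 2006.

[16] A. Huber, V. Kolmogorov. Towards minimizing k-submodular functions. *ISCO*, 2012.

[17] Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.

[18] G. Lecué, P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 2014.

[19] X. Li, A. Han, J. Jiang, J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

[20] A. Mao, M. Mohri, Y. Zhong. Predictor-rejector multi-class abstention: theoretical analysis and algorithms. *ALT*, 2024.

[21] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Math.*, 2003.

[22] C. Ni, N. Charoenphakdee, J. Honda, M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.

[23] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. *FOCS*, 2025.

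[24] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[25] H. G. Ramaswamy, A. Tewari, S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic J. Statistics*, 2018.

[26] M. Yuan, M. Wegkamp. Classification methods with reject option based on convex risk minimization. *JMLR*, 2010.

## A Proofs for Section 3

We drop the subscript $c$ from $R$ and $\ell$. Besides standard probability inequalities and Sauer's lemma, we use three known results.

- **(F1)** [24] A class of DS dimension $D$, over any label set, has a deterministic learner that, on any realizable distribution, attains error at most $\varepsilon$ with probability $1-\delta$ from $O((D+\log(2/\delta))/\varepsilon)$ examples.
- **(F2)** [24, Theorem 1] Let $W$ be a finite subset of the restriction of such a class to finitely many points. An *edge* in direction $i$ is a maximal subset of $W$ whose members agree outside coordinate $i$. Summing over all directions and edges, $\sum_e(|e|-1)\le D|W|$.
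- **(F3)** [14] For a set of binary vectors of VC dimension $V$, the graph joining vectors that differ in one coordinate has an orientation with out-degrees at most $V$.

### A.1 Two lemmas

For the upper bound we may assume that $D<\infty$. Changing constants, we may also assume that each of $S_1,S_2,S_3$ has size $n\ge2$. The first lemma adapts the compression arguments of [10, 6].

**Lemma 7 (Finite approximation).** *There is $\Lambda\le C(D+1)\log^2n$ and a set $\mathcal G$, computed from $S_1$, with $\log|\mathcal G|\le\Lambda$ and the following property. For each fixed $h^\circ\in\mathcal H$ and $t>0$, with probability at least $1-e^{-t}$ some $g^\circ\in\mathcal G$ satisfies*
$$
P(h^\circ\text{ is safe},\ g^\circ\ne h^\circ)\le\alpha:=2(\Lambda+t)/n.
$$

*Proof.* Consider between $1$ and $n$ points labeled by a member of $\mathcal H$, with $\bot$ treated as a label. By (F1), for each distribution on these points, some sequence of $O(D+1)$ of them trains a rule of error at most $1/3$. By the minimax theorem, some distribution over such sequences gives a rule that is right at each point with probability at least $2/3$. By Hoeffding's inequality, the plurality vote of some $\lceil18\log(2n)\rceil$ such rules is right at every point.

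Thus there is a fixed map $\rho$, from sequences of length $k=O((D+1)\log n)$ to rules, that recovers all these labels from some sequence of the labeled points. Define $\rho$ arbitrarily on unrealizable sequences.

Let $\mathcal G$ consist of the rules $\rho(w)$, where each entry of $w$ is $(x_i,y_i)$ or $(x_i,\bot)$ for some example of $S_1$. Put $\Lambda=k\log(2n)$. If $k>n/2$, then $\alpha\ge1$ and there is nothing to prove.

Otherwise, note that some member of $\mathcal G$ agrees with $h^\circ$ on every example at which $h^\circ$ is safe. Fix the $k$ indices and the choice of which labels are replaced by $\bot$. The resulting rule $g$ is independent of at least $n/2$ examples. If $P(h^\circ\text{ is safe},\,g\ne h^\circ)>\alpha$, those examples all miss this event with probability at most $e^{-\alpha n/2}$. A union bound over the $e^\Lambda$ choices finishes the proof. ∎

Two vectors in $\{0,1,*\}^n$ are *separated* at a coordinate if one equals $0$ there and the other equals $1$. A family *shatters* a set of coordinates if it realizes every binary pattern on that set. The next proof uses the sampling and splitting method of [1, 21].

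**Lemma 8 (Packing).** *Suppose that $W\subseteq\{0,1,*\}^n$ is nonempty and shatters no set of size $d+1$. If any two of its members are separated on at least a fraction $s\in(0,1]$ of the coordinates, then $\log|W|\le Cd\log^2(2/s)$.*

*Proof.* Assume $N=|W|\ge2$, which forces $d\ge1$. We may also assume $\log N\ge d$.

Sample $k=\lceil16s^{-1}\log N\rceil\le18s^{-1}\log N$ coordinates independently and uniformly. A given pair is separated on fewer than $ks/2$ of them with probability at most $e^{-ks/8}\le N^{-2}$. Fix a sample on which no pair fails, and restrict $W$ to it.

Take any subfamily $W'$ with at least two members. Let $p_{i,b}$ be the fraction of $W'$ equal to $b$ at coordinate $i$. Two independent uniform members of $W'$ are distinct with probability at least $1/2$, so the average over $i$ of $2p_{i,0}p_{i,1}$ is at least $s/4$. Hence some $i$ has $p_{i,0},p_{i,1}\ge s/8$. Let $W'_0,W'_1$ be the corresponding subfamilies.

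Let $\mathrm{sh}$ count shattered sets, including the empty set. Neither subfamily shatters a set containing $i$. If both shatter $I$, then $W'$ also shatters $I\cup\{i\}$. Therefore
$$
\mathrm{sh}(W')\ge\mathrm{sh}(W'_0)+\mathrm{sh}(W'_1).
$$
Induction gives $\mathrm{sh}(W)\ge N^{1/\log_2(8/s)}$. On the other hand, $\mathrm{sh}(W)\le(ek/d)^d$. So $z=(\log N)/d$ satisfies $z\le\log_2(8/s)\log(18ez/s)$, which implies $z\le C\log^2(2/s)$. ∎

### A.2 Proof of the upper bounds in Theorem 3

**Step 1: The first two samples.** Let $t=\log(8/\delta)$, let $\alpha$ be as in Lemma 7, and fix $h^\circ\in\mathcal H$ with $R(h^\circ)\le\inf_{\mathcal H}R+\alpha$. Define
$$
Q(g)=R(g)+\tfrac14\mathrm{pen}(g),\qquad Q^*=\min_{g\in\mathcal G}Q(g),
$$
and let $g_*$ be a minimizer.

Take $g^\circ$ from Lemma 7, and put $b=P(h^\circ\text{ is wrong},\ g^\circ\text{ is safe})$. A safe rule loses at most $1/2$, so $R(g^\circ)\le R(h^\circ)+\alpha-b/2$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
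$$
\mathrm{pen}(g^\circ)\le P_2(g^\circ\text{ is safe},\ h^\circ\ne g^\circ)\le2(\alpha+b)+\alpha.
$$
The terms in $b$ cancel in $Q(g^\circ)$, and we obtain
$$
Q^*\le\inf_{\mathcal H}R+3\alpha.\tag{6}
$$

Write $\Delta(g,g')=P(g\ne g')$. Split the event $\{g\ne g'\}$ into $\mathrm{Sep}(g,g')$, where both rules are safe, and $\mathrm{Bad}(g,g')$, where at least one is wrong. By Chernoff's inequality and a union bound, with probability at least $1-e^{-t}$,
$$
P_2(\mathrm{Sep}(g,g'))\ge\tfrac12P(\mathrm{Sep}(g,g'))-\alpha\qquad\text{for all }g,g'\in\mathcal G.\tag{7}
$$
We now condition on $S_1,S_2$ satisfying (6) and (7).

**Step 2: The structure of good rules.** Put $e(g)=Q(g)-Q^*$. For a triple $T=(g,g',\circ)$, write $R(T)=R(g\circ g')$ and $e(T)=e(g)+e(g')$. Define the gain available from merging by
$$
a=\max_T\{Q^*-R(T)-2e(T)\}.
$$
The triple $(g_*,g_*,\wedge)$ shows that $a\ge0$.

Fix $u\ge\max\{a,\alpha\}$, and put $v=u/\gamma$ and $\mathcal G_u=\{g\in\mathcal G:e(g)\le u\}$. For $g,g'\in\mathcal G_u$ and either merge,
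$$
R(g\circ g')\ge Q^*-5u,\qquad R(g)\le Q(g)\le Q^*+u.\tag{8}
$$
Taking $g'=g$ gives the first inequality below, and (4) gives the second:
$$
\mathrm{pen}(g)\le24u,\qquad\kappa(g,g')\le12v.\tag{9}
$$
Again by (8),
$$
P(g\ne g',\ g\text{ is wrong})-cP(g\ne g',\ g\ne\bot)=R(g)-R(g\wedge g')\le6u.
$$
Adding the same inequality with $g$ and $g'$ exchanged yields
$$
P(\mathrm{Bad}(g,g'))\le c\big(\Delta(g,g')+\kappa(g,g')\big)+12u\le c\,\Delta(g,g')+18v.\tag{10}
$$

*Packing.* Suppose that $\mathcal N\subseteq\mathcal G_u$ has pairwise distances $\Delta>s$, where $500v\le s\le1$. By (10), each pair has $P(\mathrm{Sep})\ge s/2-18v$. By (7), it has $P_2(\mathrm{Sep})\ge s/4-10v$.

For each $g\in\mathcal N$, choose $h_g\in\mathcal H$ attaining $\mathrm{pen}(g)$. Encode $h_g$ on $S_2$ by $1$ where it predicts the observed label, $0$ where it rejects, and $*$ where it is wrong. By (9), any two codes are separated on a fraction at least $s/4-58v\ge s/8$ of $S_2$. By Definition 1, the codes shatter at most $d$ coordinates. Lemma 8 gives
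$$
\log|\mathcal N|\le Cd\log^2(16/s).\tag{11}
$$

*Variance.* Let $g,g_1,g'\in\mathcal G_u$. Consider a point where neither $g$ nor $g_1$ conflicts with $g'$. There, the two values $g\circ g'$ and $g_1\circ g'$ either coincide, or equal $g$ and $g_1$ respectively. Moreover, $(\ell(g)-\ell(g_1))^2$ equals $c^2$ on $\mathrm{Sep}(g,g_1)$ and is at most $1$ on $\mathrm{Bad}(g,g_1)$. By (9) and (10),
$$
\mathbb E\big(\ell(g\circ g')-\ell(g_1\circ g')\big)^2\le2c\,\Delta(g,g_1)+42v.
$$
Both merges are symmetric. Changing one argument at a time, we get for any four members of $\mathcal G_u$
$$
\mathbb E\big(\ell(g\circ g')-\ell(g_1\circ g_1')\big)^2\le4c\big(\Delta(g,g_1)+\Delta(g',g_1')\big)+168v.\tag{12}
$$

**Step 3: Chaining.** Define
$$
\xi(T)=(\widehat R-R)(g\circ g')-(\widehat R-R)(g_*).
$$
For $z\ge1$, put
$$
A_z=\mathbf 1[d\ge1]\sqrt{\frac{c(d+z)}{n}},\qquad B_z=\frac{\Lambda+z}{\gamma n}.
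$$
We claim that there is a universal $C_1\ge2$ such that, if $u\ge\max\{a,\alpha,C_1(A_z+B_z)\}$, then with probability at least $1-e^{-z}$,
$$
|\xi(T)|\le u/12\qquad\text{for all triples }T\text{ from }\mathcal G_u.\tag{13}
$$

We use Bernstein's inequality in the following form. Take $M$ functions with values in $[-1,1]$ and second moments at most $\sigma^2$. With probability at least $1-e^{-z'}$, all their empirical means are within $C(\sigma\sqrt{L/n}+L/n)$ of their expectations, where $L=\log(2M)+z'$.

Let $J$ be the largest $j\ge0$ with $c2^{-j}\ge500v$, or $0$ if there is none. In either case $c2^{-J}\le1000v$. For $0\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\mathcal G_u$ that contains $g_*$ and has pairwise distances greater than $2^{-j}$. Then $\mathcal N_0=\{g_*\}$, and (11) gives $\log|\mathcal N_j|\le Cdj^2$ for $j\ge1$.

Obtain $T_j$ from $T$ by replacing each of its two rules with a nearest member of $\mathcal N_j$. Since $\xi(T_0)=0$,
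$$
\xi(T)=\sum_{j=1}^J\big(\xi(T_j)-\xi(T_{j-1})\big)+\big(\xi(T)-\xi(T_J)\big).
$$

If $J=0$, the sum is empty. If $d=0$, every net is $\{g_*\}$ and the sum vanishes. Otherwise, the $j$th term involves at most $e^{Cdj^2}$ loss differences, each with second moment at most $Cc2^{-j}$ by (12). Apply Bernstein's inequality with $z'=z+j$. The absolute value of the sum is then at most
$$
C\sum_{j=1}^J\Big(j2^{-j/2}A_z+\frac{j^2(d+z)}{n}\Big)\le C\Big(A_z+\frac{A_z^2}{u}\Big),
$$
where we used $\sum_{j\le J}j^2\le C2^J\le Cc/u$.

The last term involves at most $2|\mathcal G|^2$ loss differences, each with second moment at most $Cv$. With $z'=z+1$, its absolute value is at most $C(\sqrt{uB_z}+B_z)$.

The failure probabilities add up to less than $e^{-z}$. For large $C_1$, the two bounds add up to at most $u/12$. This proves (13).

**Step 4: Conclusion.** Put $\varepsilon_0=C_1(A_t+B_t)\ge\alpha$ and $u_i=2^i\max\{a,\varepsilon_0\}$ for $i\ge0$. Since $t+i\le2^it$, we may apply (13) with $u=u_i$ and $z=t+i$. It holds for all $i$ with probability at least $1-2e^{-t}$.

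Let $\widehat T$ minimize (5), and let $T^\circ$ attain the maximum defining $a$. Let $u$ be the least $u_i$ that is at least both $e(\widehat T)$ and $e(T^\circ)$. Then
$$
u/2\le a+\varepsilon_0+e(\widehat T)+e(T^\circ).
$$
For a triple $T=(g,g',\circ)$, the objective (5) equals, up to an additive term independent of $T$,
$$
R(T)-Q^*+e(T)+\xi(T)+\xi(g,g,\wedge)+\xi(g',g',\wedge).
$$
As in Q-aggregation [18], the term $e(T)$ absorbs the fluctuations. Comparing $\widehat T$ with $T^\circ$, and using $R(T^\circ)-Q^*=-a-2e(T^\circ)$, gives
$$
R(\widehat T)-Q^*+e(\widehat T)\le-a-e(T^\circ)+u/2\le\varepsilon_0+e(\widehat T).
$$
By (6), $R(\widehat T)\le\inf_{\mathcal H}R+4\varepsilon_0$. The total failure probability is at most $5e^{-t}<\delta$, which proves (3). The learner does not use $\delta$, so integrating the tail proves (1). ∎

### A.3 Proof of the lower bound in Theorem 3

We bound $M_n$ below by each term of (2) separately. If a dimension is infinite, we use arbitrarily large finite values. We always have $M_n\ge0$, because every action is Bayes-optimal for some distribution on a single input.

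**The term in $d$.** We use Assouad's method. Let $d\ge1$, take $(x_i,y_i)_{i\le d}$ from Definition 1, and set
$$
\beta=\min\{c/2,\sqrt{cd/(128n)}\}.
$$
For $\sigma\in\{\pm1\}^d$, let $X$ be uniform on these points. At $x_i$, give $y_i$ probability $1-c+\sigma_i\beta$, and give the rest to one other fixed label.

The model contains a rule that predicts $y_i$ when $\sigma_i=1$ and rejects when $\sigma_i=-1$. Relative to it, the conditional excess risk at $x_i$ is at least the following.

| Action | $\sigma_i=1$ | $\sigma_i=-1$ |
|---|---|---|
| $y_i$ | $0$ | $\beta$ |
| $\bot$ | $\beta$ | $0$ |
| another label | $2\beta$ | $-\beta$ |

Each row sums to $\beta$, and each column has range $2\beta$.

If two sign vectors differ only at $i$, the KL divergence between their sample distributions is at most
$$
\frac nd\cdot\frac{4\beta^2}{(c+\beta)(1-c-\beta)}\le\frac{16n\beta^2}{cd}\le\frac18.
$$
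By Pinsker's inequality, their total variation distance is at most $1/4$. The two expected excess risks at $x_i$ therefore sum to at least $\beta-2\beta/4=\beta/2$. Averaging over $\sigma$ and $i$ gives $M_n\ge\beta/4$.

**The term in $D$.** Let $D\ge2$, and draw $w$ uniformly from a pseudo-cube on $x_1,\dots,x_D$. Put $\omega=\min\{1,(D-1)/(2n)\}$. Give $x_1$ mass $1-\omega$ and each other point mass $\omega/(D-1)$.

If $w_i\ne\bot$, let the label at $x_i$ be $w_i$. Otherwise let it be uniform on two fixed classes. Then $w$ is Bayes-optimal, and each action other than $w_i$ has conditional excess risk at least $\min\{c,\gamma/2\}\ge c\gamma$.

Each $x_i$ with $i\ge2$ is absent from the sample with probability at least $1/2$. Given this event and the other coordinates of $w$, the value $w_i$ is independent of the sample and uniform on at least two possibilities. The learner then misses it with probability at least $1/2$. Hence $M_n\ge c\gamma\omega/4$. ∎

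### A.4 Proof of Corollary 4

The points in Definition 1 are shattered by $\mathcal R$. Conversely, if $\mathcal R$ shatters $x_1,\dots,x_k$, fix $f\in\mathcal F$ and take $y_i=f(x_i)$. Thus $d=\mathrm{VC}(\mathcal R)$.

We next show that $D\le2(\mathrm{DS}(\mathcal F)+\mathrm{VC}(\mathcal R))$. Let $W$ be a pseudo-cube of $\mathcal R\times\mathcal F$ on $k$ points. Every edge has at least two members, so
$$
\sum_e(|e|-1)\ge k|W|/2.
$$
Partition $W$ into blocks by rejection pattern. An edge in direction $i$ has at most one member equal to $\bot$ at $i$, and its other members form an edge of a block. On its accepted coordinates, each block lies in a restriction of $\mathcal F$. By (F2), these block edges contribute at most $\mathrm{DS}(\mathcal F)|W|$ to the sum.

Each edge with such a $\bot$ member contributes one more unit. It joins two rejection patterns that differ only at $i$. Orient the graph of rejection patterns as in (F3), and charge the unit to a member of the edge whose pattern is the tail. A vector lies in one edge per direction, so it is charged at most $\mathrm{VC}(\mathcal R)$ times. This proves the bound on $D$.

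The upper bound on $n(\varepsilon)$ now follows by solving (1) for $n$. The lower bound follows from $M_n\ge\beta/4$ in Appendix A.3, since $\varepsilon<c/8$. ∎

### A.5 Proof of Theorem 5

Let $k=\lfloor N/2\rfloor$, and arrange $2k$ Natarajan-shattered points in pairs. We call one point of each pair *noisy* and the other *clean*. We claim that this choice can be made so that every rejector that rejects at least $k/2$ noisy points also rejects at least $k/8$ clean points.

Choose independently and uniformly in each pair. Fix a rejection pattern that meets $k'\ge k/2$ pairs. Its number of rejected clean points dominates $\mathrm{Binomial}(k',1/2)$, so it is below $k/8$ with probability at most $e^{-k/16}$. By Sauer's lemma there are at most $(2ek/V)^V$ patterns, where $V=\mathrm{VC}(\mathcal R)+1$. For large $C_0$, a union bound proves the claim.

Set $\omega=c/16$ and $\beta=\min\{1/4,\sqrt{k/(176n\omega)}\}$. Each clean point gets mass $(1-\omega)/k$ and always carries the first of its two labels. The $i$th noisy point gets mass $\omega/k$, and its two labels have probabilities $1/2\pm\sigma_i\beta$. Some $f_\sigma\in\mathcal F$ predicts the more likely label at every point.

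For the learner's pair $(r,f)$, define $L_i$ at the $i$th noisy point as follows. It is $1/2$ if the pair rejects, $0$ if it predicts the label of $f_\sigma$, and $1$ otherwise. We claim that the excess risk is always at least
$$
\frac{2\beta\omega}{k}\Big(\sum_{i=1}^kL_i-\frac k4\Big).\tag{14}
$$

**Case 1: $r$ rejects at least $k/2$ noisy points.** The risk is at least $c(1-\omega)/8$. The classifier $f_\sigma$ without rejection has risk at most $\omega/2$. The excess is therefore at least $\omega$, which exceeds (14).

**Case 2: $r$ rejects fewer than $k/2$ noisy points.** Compare with the pair $(r,f_\sigma)$. Each point with $L_i=1$ contributes at least $2\beta\omega/k$, and no point contributes negatively. There are at least $\sum_iL_i-k/4$ points with $L_i=1$, which gives (14).

For any action, the values of $L_i$ under the two signs of $\sigma_i$ sum to at least $1$. Flipping $\sigma_i$ changes the sample distribution by KL divergence at most $22n\omega\beta^2/k\le1/8$, and hence by total variation at most $1/4$. For uniform $\sigma$, it follows that $\mathbb EL_i\ge3/8$. By (14), the expected excess risk is at least $\beta\omega/4$, which has the stated order. ∎

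## B Proof of Theorem 6

We may assume that $n\ge4$. Let $m$ be a power of two with $\sqrt n\le m<2\sqrt n$, and put
$$
c_j=\frac{j^2}{2m^2},\qquad\gamma_j=1-2c_j\qquad(0\le j\le m).
$$
On the first half of the sample, run the learner of Theorem 3 at each cost $c_j$ with $1\le j<m$, and call its output $g_j$. Let $g_0$ always reject. We condition on these rules and process the remaining $n'\ge n/2$ examples one at a time. The votes below use exponential weights and the balancing principle of Blackwell approachability [2].

### B.1 The predictor

Form the complete binary tree with leaves $0,\dots,m-1$. An internal node $v$ splits its interval of leaves into a lower and an upper half at a half-integer $b_v$. Put $\bar c_v=b_v^2/(2m^2)$.

Each internal node holds positive weights $w_{v,j}$ for the leaves in its interval. An extra node $o$ holds positive weights $w_{o,j}$ for all leaves. Given the weights and one independent uniform random variable per node, the predictor acts on $x$ as follows.

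1. **Choose a label.** Draw $f(x)=y$ with probability $q_y$ proportional to $\sum_{j:g_j(x)=y}w_{o,j}$. If all rules reject, use a fixed label. Set $a_j=\mathbf 1[g_j(x)=f(x)]$. Index $j$ now accepts if $a_j=1$ and rejects otherwise.

2. **Search from the root.** At node $v$, let
$$
U=\sum_{j\text{ lower},\,a_j=1}w_{v,j},\qquad V=\sum_{j\text{ upper},\,a_j=0}w_{v,j},\qquad q=\frac U{U+V},
$$
with $q=0$ if $U+V=0$. With probability $q$, make all upper indices accept and move to the lower child. Otherwise make all lower indices reject and move to the upper child.

3. **Stop at a leaf,** and keep its decision.

The accepting indices are then $\{j:j\ge\tau\}$ for some $\tau\in\{0,\dots,m\}$. Set $s(x)=1-c_\tau$. For $c\in(c_j,c_{j+1}]$, the rule $(f,s)_c$ makes exactly the final decision of index $j$.

For the current example $(x,y)$, let $z_{v,j}$ be the change in the loss of index $j$, at cost $c_j$, caused by node $v$. It is zero unless that node switches the decision of $j$. The final loss of index $j$ is $\ell_{c_j}(g_j;x,y)+\sum_vz_{v,j}$, where $v$ ranges over $o$ and the ancestors of $j$.

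Let $Z_{v,j}$ be the sum of $z_{v,j}$ over the examples already processed. We use
$$
W_{v,j}=\pi_{v,j}\exp(\lambda_{v,j}Z_{v,j}),\qquad w_{v,j}=\theta_{v,j}W_{v,j}.
$$
The positive constants $\pi,\lambda,\theta$ are chosen below so that $\sum_jW_{v,j}$ is a supermartingale with initial value at most $1$. After all $n'$ examples, Jensen's inequality then gives
$$
\mathbb EZ_{v,j}\le\frac{\log(1/\pi_{v,j})}{\lambda_{v,j}}.\tag{15}
$$
We use one elementary identity. For any $\varphi:\{0,1\}\to\mathbb R$, $p\in[0,1]$ and $I\in\{0,1\}$,
$$
\varphi(I)=\mathbb E_{\mathrm{Ber}(p)}\varphi+\big(\varphi(1)-\varphi(0)\big)(I-p).\tag{16}
$$

### B.2 The label vote

Take $\pi_{o,j}=1/m$ and $\lambda_{o,j}=\gamma_j$. Node $o$ switches $j$ exactly when $g_j(x)\notin\{f(x),\bot\}$. In that case
$$
z_{o,j}=I-\tfrac12-\tfrac{\gamma_j}2,\qquad I=\mathbf 1[g_j(x)=y].
$$
The function $\varphi(I)=\exp(\gamma_j(I-1/2-\gamma_j/2))$ has mean at most $\exp(\gamma_j^2/8-\gamma_j^2/2)\le1$ under $\mathrm{Ber}(1/2)$. Set $\theta_{o,j}=\varphi(1)-\varphi(0)$. By (16), a switch increases $W_{o,j}$ by at most $w_{o,j}(I-1/2)$.

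Condition on the past and on $(x,y)$, and let $S$ be the total weight $w_{o,j}$ of the rules that predict at $x$. If $S=0$, nothing changes. Otherwise the expected increase of $\sum_jW_{o,j}$ is at most
$$
\frac S2\Big(q_y(1-q_y)-\sum_{y'\ne y}q_{y'}(1-q_{y'})\Big)\le0,
$$
because $1-q_{y'}\ge q_y$ for $y'\ne y$. Thus (15) gives
$$
\mathbb EZ_{o,j}\le(\log m)/\gamma_j.\tag{17}
$$

### B.3 The binary search

For a leaf $j$ under an internal node $v$, let $\rho=|j-b_v|\ge1/2$, and take
$$
\pi_{v,j}=\frac1{10\rho^2},\qquad\lambda_{v,j}=\lambda=\frac{\rho}{j+\rho}\le1.
$$
The sum of the reciprocal squares of all half-integers is less than $10$, so $\sum_j\pi_{v,j}\le1$. Since $b_v\le j+\rho$,
$$
\lambda\le\frac\rho{b_v}\le\frac{|j^2-b_v^2|}{b_v^2}=\frac{|c_j-\bar c_v|}{\bar c_v}.\tag{18}
$$

Let $\sigma=1$ for an upper index and $\sigma=-1$ for a lower index. Put $I=\mathbf 1[f(x)\ne y]$. If $v$ switches $j$, then
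$$
z_{v,j}=\sigma(I-c_j)=\sigma(I-\bar c_v)-|c_j-\bar c_v|.
$$
Let $\varphi(I)=\exp(\lambda\sigma(I-c_j))$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then (18),
$$
\mathbb E_{\mathrm{Ber}(\bar c_v)}\varphi\le\exp\big(\lambda^2\bar c_v-\lambda|c_j-\bar c_v|\big)\le1.
$$
Set $\theta_{v,j}=|\varphi(1)-\varphi(0)|$. By (16), a switch increases $W_{v,j}$ by at most $\sigma w_{v,j}(I-\bar c_v)$.

Condition on the past, the example, the chosen label, and the event that the search reaches $v$. The expected increase of $\sum_jW_{v,j}$ is at most
$$
\big(qV-(1-q)U\big)(I-\bar c_v)=0.
$$
If the search does not reach $v$, nothing changes. Hence (15) gives
$$
\mathbb EZ_{v,j}\le(1+j/\rho)\log(10\rho^2).\tag{19}
$$

Now fix $j$, and list from the bottom up the ancestors $v_1,v_2,\dots$ whose dividing points lie above $j$. The upper half of $v_k$ contains at least $2^{k-1}$ leaves, and it lies between $j$ and $b_{v_{k+1}}$. Therefore $|j-b_{v_k}|\ge2^{k-2}$ for every $k\ge1$. The same holds for the dividing points below $j$.

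Since $\log(10\rho^2)/\rho\le C/\sqrt\rho$, the sum of $\log(10\rho^2)/\rho$ over all ancestors is at most $C$. There are $\log_2m$ ancestors, so (17) and (19) yield
$$
\sum_v\mathbb EZ_{v,j}\le C\Big(j+\log^2m+\frac{\log m}{\gamma_j}\Big).\tag{20}
$$

### B.4 Conclusion of the proof

Output the pair $(\widehat f,\widehat s)$ used in a uniformly chosen round, with that round's weights and random variables. Each round's pair is independent of that round's example. Divide (20) by $n'$ and use $j=m\sqrt{2c_j}$. At cost $c_j$, the expected risk of the output's $j$th rule is then at most
$$
R_{c_j}(g_j)+C\Big(\sqrt{\frac{c_j}{n}}+\frac{\log^2n}{\gamma_jn}\Big).\tag{21}
$$

Fix $c\in(0,1/2)$, and choose $j$ with $c_j<c\le c_{j+1}$. Every rule satisfies $R_{c_j}\le R_c\le R_{c_j}+c-c_j$. Moreover,
$$
c-c_j\le\frac{2j+1}{2m^2}\le\sqrt{\frac{2c}{n}}+\frac1n,\qquad\gamma_j\ge\gamma.
$$
Finally, take the expectation of (21) over the first half of the sample. For $j\ge1$, bound $\mathbb ER_{c_j}(g_j)$ by Theorem 3. For $j=0$, use $R_0(g_0)=0$. Since $\inf_{\mathcal H}R_{c_j}\le\inf_{\mathcal H}R_c$, the theorem follows. ∎
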